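\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\Mem}{Mem}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\round}{round}

\title{The Price of Memorization in Masked Diffusion:\\ A Sharp Law for Every Architecture, with Consequences for $k$-Parity}
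\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked diffusion language models are unusually resistant to overfitting. A recent explanation is that inputs whose target cannot be identified act as a regularizer. On a finite dataset, however, the same inputs reward memorization. We determine how much regularization masking provides, with no assumption on the architecture or the optimizer. Take $N$ sequences of $n$ independent tokens, with $n^{d-1}\ll N\ll n^d$, and an arbitrary target. We prove that masking at rate $t$ multiplies the complexity term of the Occam and PAC-Bayes bounds by $(1-t)^d$, and that no smaller factor is valid. The usual entropy contraction factor is only $1-t$. A $k$-parity is damped by $(1-t)^k$, so masking damps memorization more than the rule exactly when $d>k$. In that case a suitable masking window neutralizes any constant number of parameter bits per example. For sequences of length $\Theta(\log N)$, the tolerable number of bits per example is $\Theta(n\,t(1-t)^k)$, which gives a finite-sample meaning to the signal-optimal rate $1/(k+1)$.
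\end{abstract}

\section{Introduction}

Masked diffusion (MD) models \cite{sahoo,shi} learn to reconstruct tokens that have been hidden independently at a random rate $t$. They tolerate much more data repetition than autoregressive models do \cite{ni}. Huang and Mirzasoleiman \cite{hm} found that on $k$-parity they also avoid grokking \cite{power}, the long phase in which a network fits its training set but predicts at chance on new inputs. To explain this, they split the objective into a Signal Regime, where the visible tokens determine the target, and a Noise Regime, where they do not. In the Noise Regime the loss is a penalty on the size of the output.

That identity is exact for the population loss. On a finite dataset it leaves out the correlation between output and target in the Noise Regime. The visible tokens usually reveal which training example is being shown, so a large model can recall a target that it cannot compute. It may then have a \emph{lower} training loss than the true rule. Whether masking regularizes therefore depends on how expensive such recall is.

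We compute this cost. For any model with $B$ bits of parameters, the quantity that controls overfitting at mask rate $t$ is
\[
\underbrace{\frac{B}{N}}_{\text{bits per example}}\ \times\ \underbrace{(1-t)^{\lceil \log_n N\rceil}}_{\text{effect of masking}} .
\]
The exponent has a simple source. If $N\gg n^{d-1}$, polynomials of degree below $d$ have too few coefficients to memorize, and masking damps degree $d$ by $(1-t)^d$. A network, however, is not a polynomial of low degree. It could first repair the erasures, or hash the input, or combine many cheap features nonlinearly. Our main theorem shows that, at any constant number of bits per example, none of these strategies helps.

\textbf{Our contributions are the following.}
\begin{itemize}
\item \textbf{A Sharp Law for the Implicit Regularizer.} We prove the factor $(1-t)^d$ for every model class, bounded loss and target (Theorem~\ref{thm:law}), and we construct a class that attains it (Theorem~\ref{thm:sharp}).
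\item \textbf{A Limit on Grokking.} The bound holds for all parameter values at once. It therefore limits the gap between masked training and test accuracy throughout training, without weight decay. It also bounds the term missing from the Signal--Noise decomposition (Corollary~\ref{cor:gap}).
\item \textbf{A Criterion for Mask Sampling.} For parity, one explicit ratio decides, up to an absolute constant, whether a mask distribution protects every model of a given size (Theorem~\ref{thm:schedule}). Its behavior changes at $N\approx n^k$. For short sequences we derive the objective $t(1-t)^k$ of \cite{hm} as a memorization threshold (Theorem~\ref{thm:short}).
\end{itemize}

\section{Related Work}

\textbf{Memorization in Diffusion Models.} The question and the parity setting come from \cite{hm}. Elgorni and Lucibello \cite{el} use the replica method to analyze a one-layer masked denoiser with $N\propto n$. Hunt, Kamb and Ganguli \cite{hkg} locate the memorization transition for Bayesian denoisers with restricted information. Both works fix a family of models and describe it in detail. We bound all models of a given size.

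\textbf{Generalization Bounds.} Our baseline is the Occam bound \cite{behw} and its PAC-Bayes extension \cite{mca}. He and Goldfeld \cite{hg} sharpen information-theoretic bounds by using the data-processing coefficients of dropout and other noise. Masking contracts relative entropy to a product law by $1-t$, by Shearer's inequality \cite{cgfs}, and fixing one token attains this factor. Our improvement uses the fact that a large random sample cannot be biased in such a simple way. Bubeck and Sellke \cite{bs} price \emph{Lipschitz} interpolation for general model classes. We ask only for robustness to random masks, and we allow discontinuous models. The scaling $n^{d-1}\ll N\ll n^d$ is familiar from kernel regression \cite{gmmm}.

\textbf{Regularity of Polynomials.} Our proof decomposes polynomials into nearly independent Gaussian pieces. This idea is due to Kane \cite{kane} and to De and Servedio \cite{ds}. Limiting versions appear in Herry, Malicet and Poly \cite{hmp} and, with ultrafilters, in Jones \cite{jones}. We prove the variant that we need. The new step is to split the pieces by their statistical cost and apply hypercontractivity only to the expensive ones. Our constructions adapt higher-order Hebbian memories \cite{kh} and the idea of noise-tolerant Bloom filters \cite{km}.

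\section{Preliminaries}

\textbf{Notation.} Logarithms are natural unless marked. Limits are as $n\to\infty$, and $a\ll b$ means $a/b\to0$. We always assume $N\gg\log n$. A term $o_P(1)$ tends to zero in probability. Given a mask rate $t\in[0,1)$ and an integer $d\ge1$, we write
\[
q=1-t,\qquad \kappa=q^d .
\]
The numbers $t,d,k$ do not depend on $n$.

\subsection{Data and Parity}

Fix a finite vocabulary $\Sigma$ with $|\Sigma|\ge2$, a law $\mu$ of full support on $\Sigma$, a finite target set $\mathcal Y$, and a constant $\Lambda$.

\begin{definition}[Admissible Data]
A law of $(x,y)\in\Sigma^n\times\mathcal Y$ is \emph{admissible} if the marginal of $x$ is at most $\Lambda\mu^n$ pointwise. The training set consists of $N$ independent draws $(x^{(i)},y^{(i)})$.
\end{definition}

The conditional law of $y$ is unrestricted and may change with $n$.

\begin{definition}[Parity]
In the $k$-parity task, $x$ is uniform on $\{\pm1\}^n$ and $y=\prod_{j\in S}x_j$, where $S$ is an unknown set of size $k\ge1$.
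\end{definition}

Any position of the parity sequence $(x,y)$ can serve as the target, with the other $n$ positions as input. The resulting law is admissible with $\Lambda=2$.

\subsection{Models}

\begin{definition}[Load]
A model class is a family of predictors indexed by a set $\Theta$ and chosen independently of the data. It has \emph{load} $\beta>0$ if $|\Theta|\le e^{\beta N}$.
\end{definition}

Any network stored in $B$ bits has load $(B\log2)/N$. The load is constant except in Section~\ref{sec:short}. Without masking, any load above $\log2$ permits complete memorization of parity labels when $N\ll2^n$. Indeed, one of $e^{\beta N}$ random truth tables will fit the training set, and it predicts at chance elsewhere.

\subsection{Masked Diffusion Loss}

\begin{definition}[Masked Averages]
The sequence $\tx$ is obtained by replacing each token of $x$ by a mask symbol, independently with probability $t$. For a function $F(\tx,y)$, let $\bar F(x,y)$ be its average over masks, and put
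\[
\hE_tF=\frac1N\sum_{i=1}^N\bar F(x^{(i)},y^{(i)}),\qquad \E_tF=\E\,\bar F(x,y).
\]
\end{definition}

A \emph{schedule} is a fixed law $\nu$ of $t$ on $[0,1)$. In the MD objective, the weight $1/t$ cancels the probability that the target is masked. Each target position thus contributes $\E_{t\sim\nu}\hE_t\ell_\theta$, where $\ell_\theta$ is its loss. Supervised training is the case $t=0$, as is autoregressive prediction of the last token.

For parity we write the mask symbol as $0$ and study the label position. As in \cite{hm}, we use the squared loss. For a predictor $f(\tx)\in[-1,1]$, which may also depend on $t$, set
\[
\hL(f)=\E_{t\sim\nu}\hE_t(f-y)^2,\qquad L(f)=\E_{t\sim\nu}\E_t(f-y)^2 .
\]
The true rule is $f^*(\tx)=\prod_{j\in S}\tx_j$. It equals $y$ in the \emph{Signal Regime}, where all of $S$ is visible, and $0$ in the complementary \emph{Noise Regime}.

\subsection{Evaluation}

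An arbitrary model can treat unmasked inputs as a special case. We therefore predict on a clean input by voting over masks:
\[
\hat y(x)=\operatorname{sign}\ \E_{t\sim\nu}\E\big[\round f(\tx)\mid x\big],\qquad \err(f)=\Pr[\hat y(x)\ne y].
\]
Here $\round$ gives the nearest integer, and $(x,y)$ is a fresh example.

\section{Understanding Masked Diffusion through Memorization}

\subsection{The Strength of the Implicit Regularizer}

\begin{theorem}[Masked PAC-Bayes Law]\label{thm:law}
Let the data be admissible, let $N\gg n^{d-1}$, and fix $K>0$. Let $(F_\theta)_{\theta\in\Theta}$ be a countable family of functions of $(\tx,y)$ with $|F_\theta|\le K$, and let $\pi$ be a prior on $\Theta$. Then, simultaneously for all distributions $\rho$ on $\Theta$,
\begin{equation}\label{eq:law}
\E_{\theta\sim\rho}\Big[\hE_tF_\theta-\log\E_te^{F_\theta}\Big]\le(1-t)^d\,\frac{\KL(\rho\,\|\,\pi)}{N}+r_n .
\end{equation}
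Here $r_n\ge0$ and $\E r_n\to0$, uniformly over the data law, the family and the prior. In particular, for a class of load $\beta$,
\begin{equation}\label{eq:occam}
\max_{\theta\in\Theta}\Big[\hE_tF_\theta-\log\E_te^{F_\theta}\Big]\le(1-t)^d\beta+r_n .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:law}. With the factor $1$ in place of $(1-t)^d$, inequality \eqref{eq:law} is the usual starting point for PAC-Bayes bounds. The theorem thus says that a model with $B$ bits obeys the bounds of an unmasked model with $(1-t)^dB$ bits.

The proof shows that every $\bar F$ is close to a function of boundedly many tokens and nearly independent Gaussian polynomials. Pieces of degree below $d$ are cheap, because all functions of boundedly many of them generalize. We condition on these pieces. Each remaining piece has squared correlation at most $\kappa$ with its masked version, and Gaussian hypercontractivity turns this into the factor in \eqref{eq:law}.

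\subsection{Sharpness}

\begin{theorem}[An Extremal Memorizer]\label{thm:sharp}
Let $x\sim\mu^n$, let $y\in\{\pm1\}$ have any conditional law, and let $N\ll n^d$. For each $\beta>0$ there are a random class $(h_\theta)$ of load $\beta$ and a data-dependent choice $\hat\theta$ with the following property. For every $t\in[0,1)$, the law of $y\,h_{\hat\theta}(\tx)$ converges weakly in probability to
\[
\cN\big(\sqrt{2\beta}\,\kappa,\ \kappa\big)\ \text{ under }\hE_t,\qquad\qquad \cN(0,\kappa)\ \text{ under }\E_t .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Take $F_\theta=\sqrt{2\beta}\,y\,h_\theta$, clipped to $[-K,K]$. As $n\to\infty$ and then $K\to\infty$, the bracket in \eqref{eq:occam} at $\hat\theta$ tends to $2\kappa\beta-\kappa\beta=\kappa\beta$. Hence \emph{for $n^{d-1}\ll N\ll n^d$ the factor $(1-t)^d$ is exact}, and a single model attains it at all mask rates.

\subsection{Grokking and the Noise Regime}

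\begin{corollary}[Uniform Control of Overfitting]\label{cor:gap}
Let the data be admissible, let $N\gg n^{d-1}$, and consider a class of load $\beta$. The following hold uniformly over the class.

(i) For a loss with values in $[0,1]$,
\[
|\hE_t\ell_\theta-\E_t\ell_\theta|\le\sqrt{\kappa\beta/2}+o_P(1).
\]

(ii) For parity,
\[
\hE_t(f_\theta-y)^2=\hE_t\big[(f_\theta-y)^2\one_{\rm Signal}\big]+\hE_t\big[f_\theta^2\one_{\rm Noise}\big]+(1-q^k)+R_\theta,
\]
where $|R_\theta|\le\sqrt{8\kappa\beta}+o_P(1)$.

(iii) For parity and uniformly bounded logits, the training cross-entropy at rate $t$ is at least that of the true rule minus $\kappa\beta+o_P(1)$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. A grokking plateau requires an accuracy gap near $1/2$. When $\kappa\beta$ is small, part (i) rules out such a gap on masked inputs at every checkpoint of every run. This holds even when $\beta$ is far above the load needed for supervised memorization. Part (ii) is a finite-sample form of the decomposition in \cite[Theorem 4.3]{hm}, at the label position.

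\section{Mask Sampling against Memorization}

\subsection{Which Schedules Protect the Rule?}

The rule and a memorizer compete to lower the training loss. We measure their gains by
\[
\Sig(\nu)=\E_{t\sim\nu}(1-t)^k,\qquad \Mem(\nu)=\E_{t\sim\nu}\big[1-e^{-\beta(1-t)^d}\big].
\]
Note that $\hL(f^*)=L(f^*)=1-\Sig(\nu)$.

\begin{theorem}[Schedule Criterion]\label{thm:schedule}
Consider $k$-parity with $n^{d-1}\ll N\ll n^d$, and any schedule $\nu$.

(i) In every class of load $\beta$, all models with $\hL(f_\theta)\le\hL(f^*)$ satisfy
\[
\err(f_\theta)\le68\,\frac{\Mem(\nu)}{\Sig(\nu)}+o_P(1).
\]

(ii) If $\Mem(\nu)>\Sig(\nu)$, then $\nu$ \emph{fails}: there is a random class of load $\beta$, containing every $k$-parity rule, in which every minimizer of $\hL$ has $L\ge1-o_P(1)$. This is no better than always predicting $0$.
\end{theorem}

\begin{corollary}[Transition at $N\approx n^k$]\label{cor:transition}
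In the same setting:

(i) If $d>k$, then for any $\beta$ and $\varepsilon>0$, every schedule supported on $\{(1-t)^{d-k}\le\varepsilon/(68\beta)\}$ makes the error in Theorem~\ref{thm:schedule}(i) at most $\varepsilon+o_P(1)$.

(ii) If $d\le k$ and $\beta\ge2$, every schedule supported on $\{(1-t)^k\le3/4\}$ fails.

(iii) Every fixed schedule other than $t\equiv0$, including the uniform one, fails once $\beta$ is large enough.
\end{corollary}

Both proofs are in Appendix~\ref{app:schedule}. Above $n^k$ examples, masking alone can make a good training fit imply generalization at any constant load. The window must move toward heavier masking as the model grows. Below $n^k$ examples, any benefit at the rates in (ii) must also rely on the architecture or the optimizer.

\subsection{Short Sequences and the Signal-Optimal Rate}\label{sec:short}

Grokking experiments often use sequences so short that $\log N$ is comparable to $n$. In this regime the tolerable load grows with $n$.

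\begin{theorem}[Memorization Threshold for Short Sequences]\label{thm:short}
Consider $k$-parity with $N=\lceil2^{\alpha n}\rceil$ for a fixed $0<\alpha<1/2$. Use a single rate $t\in(0,1/2]$, and let the load $\beta\ge1$ depend on $n$.

(i) There is a constant $C$, depending only on $\alpha$, such that in every class of load $\beta$, all models with $\hL(f_\theta)\le\hL(f^*)$ satisfy
\[
\err(f_\theta)\le\frac{C\beta}{n\,t(1-t)^k}+o_P(1).
\]

(ii) If $\beta\ge2n\,t(1-t)^k$, there is a random class of load $\beta$ that, with probability $1-o(1)$, contains a model with $\hL<\hL(f^*)$ and $L\ge1-o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:short}. The critical load is of order $n\,t(1-t)^k$, and this expression is largest at $t=1/(k+1)$. The same function appears in \cite{hm} as the probability of the Signal Regime, up to the factor $k+1$. Here its factor $t$ has another meaning: memorizing one label costs a constant number of bits \emph{per masked token}.

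\section{Conclusion and Limitation}

Masking reduces the capacity available for memorization by exactly $(1-t)^{\lceil\log_nN\rceil}$, in the worst case over models. Comparing this factor with the damping of a rule shows which schedules protect that rule.

The results have several limits. They do not show that an optimizer reaches a low training loss. Theorem~\ref{thm:law} gives no rate for $r_n$, so it makes no numerical prediction for the experiments of \cite{hm} at $n=20$. It also needs inputs with bounded density relative to a product law, which natural language does not have. Finally, Theorem~\ref{thm:short} is sharp only up to a constant, so it locates the best rate only to the order $1/k$.

\appendix

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

In this appendix, expectations over $x$ are taken under $\mu^n$ unless they are written $\E_t$ or $\hE_t$. We assume $0<t<1$ until the last step.

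\subsection{Tools}

Fix an orthonormal basis $1,\chi_1,\dots,\chi_{|\Sigma|-1}$ of $L^2(\mu)$, and let each $\chi_s$ vanish on the mask symbol. A \emph{monomial} $\chi_I$ of degree $|I|$ is a product of nonconstant basis functions at $|I|$ distinct positions. For $P=\sum_I\hat P(I)\chi_I$, the influence $\Inf_j(P)$ is the sum of $\hat P(I)^2$ over monomials that use position $j$. It equals half the mean squared change of $P$ when $x_j$ is resampled. Superscripts such as $P^{\le a}$ select degrees.

We have $\E[\chi_I(x)\mid\tx]=\chi_I(\tx)$, and the functions $q^{-|I|/2}\chi_I(\tx)$ are orthonormal. For a function $f(\tx)$, the coefficient of $\chi_I$ in $\bar f$ is $\E[f(\tx)\chi_I(\tx)]$. Bessel's inequality therefore gives
\begin{equation}\label{eq:tail}
\|\bar f^{\,>a}\|_2^2\le q^{a}\|f\|_\infty^2 .
\end{equation}

We use five published results.

\begin{itemize}
\item[(F1)] \emph{Moment comparison} \cite[Chapter 10]{od}. A polynomial of degree at most $a$ satisfies $\|P\|_p\le C_{\mu,a,p}\|P\|_2$ for every finite $p$.

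\item[(F2)] \emph{Invariance} \cite{moo}. Take independent copies of a fixed, finitely valued random vector with mean zero and identity covariance. Take a sequence of polynomials in which each monomial uses at most one entry of each copy. Suppose their degrees and $L^2$ norms are bounded and their maximal influences tend to zero. Then replacing the copies by standard Gaussian vectors changes their laws by $o(1)$ in L\'evy distance.

\item[(F3)] \emph{The Nualart--Peccati and Peccati--Tudor theorems} \cite[Theorems 5.2.7 and 6.2.3]{np}. Take finitely many sequences of homogeneous multilinear Gaussian polynomials of fixed positive degrees, with converging covariances. Suppose $\|MM^\top\|_F\to0$ for every flattening $M$ of each symmetric coefficient tensor into two nonempty groups of indices. Then the polynomials converge jointly to a centered Gaussian vector with the limiting covariance.

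\item[(F4)] \emph{Gaussian hypercontractivity} \cite{nelson}. Let $(H_l,\widetilde H_l)$ be countably many independent jointly Gaussian pairs, each with squared correlation at most $\kappa$. Then $\|\E[\Phi(\widetilde H)\mid H]\|_p\le\|\Phi(\widetilde H)\|_{1+\kappa(p-1)}$ for $p\ge1$.

\item[(F5)] \emph{The VC bound} \cite[Section 8.3]{ver}. Over a class of events of VC dimension $V\ge1$, the expected largest difference between empirical and true probability is $O(\sqrt{V/N})$.
\end{itemize}

Apply (F4) to $\Phi=e^{\psi/r}$, where $\psi$ is bounded and $r=1+\kappa(p-1)$. Use Jensen's inequality inside the conditional expectation and let $p\to\infty$. This yields
\begin{equation}\label{eq:nelson}
\kappa\log\E\exp\Big(\tfrac1\kappa\E[\psi(\widetilde H)\mid H]\Big)\le\log\E e^{\psi(\widetilde H)} .
\end{equation}

\subsection{Decomposition into Tokens and Gaussian Pieces}

Fix a nonprincipal ultrafilter $\omega$ on the values of $n$. In this appendix, ``$\lim$'' is the limit along $\omega$, and ``most $n$'' means a set of $n$ belonging to $\omega$. Bounded numerical sequences and tight sequences of laws always have such limits.

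Let $\mathbb L$ be the Hilbert ultraproduct of the spaces $L^2(\mu^n)$. Its elements are $L^2$-bounded sequences $P=(P_n)$, with inner product $\lim\E[P_nQ_n]$, modulo sequences of norm zero. Let $\cP_a$ be the closed subspace of sequences of degree at most $a$, and let $\cP$ be the closure of $\bigcup_a\cP_a$. By (F1), multiplication $\cP_a\times\cP_b\to\cP_{a+b}$ is continuous, and all powers of an element of $\cP_a$ are uniformly integrable. By \eqref{eq:tail}, $\bar f\in\cP$ for every uniformly bounded sequence $f$.

\begin{definition}[Primitives and Frames]
An element $P\in\cP_a$ is \emph{diffuse} if $\lim\max_j\Inf_j(P_n)=0$. It is \emph{primitive of degree} $a\ge1$ if it is diffuse, homogeneous of degree $a$, and orthogonal to every product of two diffuse homogeneous elements whose degrees are positive and sum to $a$.

A \emph{frame} $U$ is a countable family of orthonormal primitives and of tokens $x_{j_n}$, where any two tokens have distinct positions for most $n$. We write $\cA(U)$ for the closure in $\mathbb L$ of the polynomials in finitely many members of $U$. Tokens enter these polynomials through the functions $\chi_s$.
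\end{definition}

\begin{lemma}[Regularity]\label{lem:reg}
Given a frame and countably many elements of $\cP$, the frame can be extended to a frame $U$ such that $\cA(U)$ contains these elements.
\end{lemma}

\begin{proof}
Diffuse elements form a closed subspace of $\cP_a$, and their homogeneous parts are diffuse. Their products are diffuse too. Indeed, resampling one token and applying H\"older's inequality and (F1) gives
\[
\Inf_j(PQ)\le C\big(\|Q\|_2^2\Inf_j(P)+\|P\|_2^2\Inf_j(Q)\big),
\]
where $C$ depends only on $\mu$ and the degrees.

Let $\mathcal B_a\subseteq\cP_a$ be the closed span of the products of primitives with total degree at most $a$, including the empty product. We show by induction that $\mathcal B_a$ contains every diffuse element of $\cP_a$. This is clear for $a=0$. For $a\ge1$, it suffices to treat homogeneous elements of degree $a$. In the Hilbert space of these diffuse elements, the orthogonal complement of the primitives is the closed span of the elements $(PQ)^{=a}$. Here $P,Q$ are diffuse and homogeneous, of positive degrees $b$ and $a-b$. By induction, $P\in\mathcal B_b$, $Q\in\mathcal B_{a-b}$ and $(PQ)^{<a}\in\mathcal B_{a-1}$. Continuity of multiplication gives $PQ\in\mathcal B_a$, and hence $(PQ)^{=a}\in\mathcal B_a$.

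Now take any $P\in\cP_a$ and $\eta>0$. Rank the positions by decreasing influence on $P_n$. The influences sum to at most $a\|P_n\|_2^2$, so their limits, taken rank by rank, are summable. Choose $M$ so that the limits beyond rank $M$ sum to less than $\eta$. Let $M_n\le n$ be largest such that the influences of ranks $M+1,\dots,M_n$ sum to at most $\eta$. Then $\lim M_n=\infty$.

Delete all monomials that use these ranks. The deleted part has squared norm at most $\eta$. What remains is a finite sum $\sum_I\chi_IP_I$, where $\chi_I$ uses only the top $M$ positions and $P_I$ avoids them. Each $P_I$ has influences at most $a\|P_n\|_2^2/M_n$, so it is diffuse.

Thus every element of $\cP$ is a limit of polynomials in countably many tokens and primitives. Add these to the given frame, discarding repeated tokens. Primitives of one degree form a linear space, and different degrees are orthogonal. Gram--Schmidt within each degree therefore produces the required frame.
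\end{proof}

Let $x'$ be a conditionally independent copy of $x$ given $\tx$. We write $U(x)$, $U(x')$ and $U(\tx)$ for the members of a frame evaluated at these inputs.

\begin{lemma}[Gaussian Limit]\label{lem:clt}
For any frame, $(U(x),U(x'),U(\tx))$ converges in law to a triple $(U,U',\tU)$ that is independent across members. For a token, the limit has the law of $(x_1,x_1',\tx_1)$. For a primitive of degree $a$, it has the law of
\[
\big(W+\sqrt{1-q^a}\,\xi,\ \ W+\sqrt{1-q^a}\,\xi',\ \ W\big),
\]
where $W\sim\cN(0,q^a)$ and $\xi,\xi'\sim\cN(0,1)$ are independent.
\end{lemma}

\begin{proof}
It suffices to treat finitely many members. Remove from each primitive the monomials that use the selected token positions. This changes it by an element of norm zero, and makes the primitives independent of the tokens.

Let $Z$ be a primitive of degree $a$, and let $1\le b<a$. Define a matrix $M$ with rows $|I|=b$ and columns $|J|=a-b$. Its entry is the coefficient of $\chi_I\chi_J$ in $Z$ if $I,J$ use disjoint positions, and zero otherwise. Products with overlapping positions have degree below $a$. So for $P=\sum u_I\chi_I$ and $Q=\sum v_J\chi_J$ we have $\E[ZPQ]=u^\top Mv$.

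Suppose $\lim\|M\|_{\rm op}>0$, and let $u,v$ be top unit singular vectors. From $u=Mv/\|M\|_{\rm op}$ and Cauchy--Schwarz,
\[
\Inf_j(P)\le2^a\Inf_j(Z)/\|M\|_{\rm op}^2 ,
\]
and likewise for $Q$. Then $P,Q$ are diffuse and $\lim\E[ZPQ]>0$, which contradicts primitivity. Hence $\|MM^\top\|_F\le\|M\|_{\rm op}\|M\|_F$ has limit zero. The flattenings of the symmetric tensor of $Z$ are these matrices, up to a constant factor and a bounded repetition of rows and columns.

Pass to an ordinary subsequence on which the joint law, the covariances, the maximal influences and these norms all converge to their limits along $\omega$. At each position $j$, the variables
\[
\frac{\chi_s(\tx_j)}{\sqrt q},\qquad\frac{\chi_s(x_j)-\chi_s(\tx_j)}{\sqrt t},\qquad\frac{\chi_s(x'_j)-\chi_s(\tx_j)}{\sqrt t}
\]
have mean zero and are orthonormal. Apply (F2) to each linear combination of the variables $Z(x),Z(x'),Z(\tx)$, over all selected $Z$. By the Cram\'er--Wold theorem, we may replace the displayed variables by independent Gaussians.

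After this replacement, each of $Z(x)$, $Z(x')$ and $q^{-a/2}Z(\tx)$ is the polynomial $Z$ in standard Gaussian variables. So (F3) gives joint Gaussian convergence. For one primitive, the limiting variances are $1,1,q^a$ and the three covariances equal $q^a$. Between different primitives all limiting covariances vanish. This is the stated law.
\end{proof}

\begin{lemma}[Masking Passes to the Limit]\label{lem:transfer}
Let $f$ be a uniformly bounded sequence of functions of $\tx$ with $\bar f\in\cA(U)$. Let $(U,\tU,\phi,\bar\phi)$ be the joint limit of $(U(x),U(\tx),f(\tx),\bar f(x))$, and put $\psi(\tU)=\E[\phi\mid\tU]$. Then $\bar\phi=\E[\psi(\tU)\mid U]$.
\end{lemma}

\begin{proof}
Since $\bar f\in\cA(U)$, the variable $\bar\phi$ is an $L^2$ limit of polynomials in $U$. It is therefore a function of $U$.

Let $R$ be a bounded continuous function of finitely many members, and put $\widetilde R(\tU)=\E[R(U)\mid\tU]$. This function is also bounded and continuous. We have
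\[
\E\Big(\E[R(U(x))\mid\tx]-\widetilde R(U(\tx))\Big)^2
=\E\Big[\big(R(U(x))-\widetilde R(U(\tx))\big)\big(R(U(x'))-\widetilde R(U(\tx))\big)\Big].
\]
By Lemma~\ref{lem:clt}, the right side has limit zero, because $U,U'$ are conditionally independent given $\tU$. Consequently,
\[
\E[\bar\phi\,R(U)]=\lim\E[f(\tx)R(U(x))]=\E[\phi\,\widetilde R(\tU)]=\E[\psi(\tU)R(U)].
\]
Such functions $R$ are dense in $L^2(U)$, which proves the claim.
\end{proof}

\subsection{Hypercontractivity after Removing the Cheap Pieces}

For $c\in\mathcal Y$, let $\sigma_c(x)=\Pr[x,c]/\mu^n(x)\in[0,\Lambda]$. By Lemma~\ref{lem:reg}, choose a frame $U^0$ with $\sigma_c^{\le a}\in\cA(U^0)$ for all $c$ and $a$. Fix representatives $Z_1,Z_2,\dots$ of its primitives. They depend on the data law but not on the model or the sample.

A \emph{test of order $m$} is an event of one of the forms
\[
\{x_j=s\},\qquad\{P(x)>0\}\ \text{with }\deg P<d,\qquad\{Z_l(x)>\tau\}\ \text{with }l\le m .
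\]
Let $\cG_m$ be the class of functions $G(x,y)\in[-K,K]$ that are determined by $y$ and by $m$ tests of order $m$. These classes increase with $m$.

\begin{proposition}\label{prop:key}
For each $\varepsilon>0$ there is an $m$ such that, for most $n$, every $F(\tx,y)$ with $|F|\le K$ admits a $G\in\cG_m$ satisfying
\begin{equation}\label{eq:key}
\E_t\exp\big((\bar F-G)/\kappa\big)\le e^\varepsilon,\qquad\E_tG\le\log\E_te^F+\varepsilon .
\end{equation}
\end{proposition}

\begin{proof}
We first treat one sequence $F=(F_n)$, and allow $m$ to depend on it.

\emph{Step 1: the limit model.} Write $f_c=F(\cdot,c)$. Extend $U^0$ to a frame $U$ such that $\cA(U)$ contains $\bar f_c$ and $\overline{e^{f_c}}$ for every $c$. Take the joint limit of $U(x)$, $U(\tx)$ and all the variables $\sigma_c(x)$, $f_c(\tx)$, $\bar f_c(x)$, $\overline{e^{f_c}}(x)$.

Apply Lemma~\ref{lem:transfer} to $f_c$ and to $e^{f_c}$. It gives functions $|\psi_c|\le K$ for which the limits of $\bar f_c(x)$ and $\overline{e^{f_c}}(x)$ are, respectively,
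\[
h_c(U)=\E[\psi_c(\tU)\mid U]\qquad\text{and}\qquad e_c(U)\ge\E[e^{\psi_c(\tU)}\mid U].
\]
The inequality is conditional Jensen.

\emph{Step 2: splitting the frame.} Let $A$ consist of $U^0$, all tokens, and all primitives of degree below $d$. Let $H$ consist of the other members. By Lemma~\ref{lem:clt}, $(A,\widetilde A)$ is independent of $(H,\widetilde H)$. Each pair $(H_l,\widetilde H_l)$ is Gaussian with squared correlation at most $q^d=\kappa$.

Let $s_c$ be the conditional expectation, given $U$, of the limit of $\sigma_c(x)$. We claim that $s_c$ depends only on $A$. Finite products of Hermite polynomials and token basis functions form an orthogonal basis of $L^2(U)$. Let $Q$ be such a product that involves a member outside $U^0$. Then $Q(U(x))$ lies in some $\cP_a$, and it is orthogonal to $\cA(U^0)$ by Lemma~\ref{lem:clt} and uniform integrability. Hence
\[
\E[s_cQ(U)]=\lim\E\big[\sigma_c^{\le a}(x)\,Q(U(x))\big]=0 .
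\]
This proves the claim. Also $s_c\ge0$ and $\sum_c\E s_c(A)=1$.

\emph{Step 3: the two inequalities.} For a value $z$ of $A$, define
\[
\gamma_c(z)=\kappa\log\E\exp\big(h_c(z,H)/\kappa\big)\in[-K,K].
\]
Integrating over $H$ first gives
\begin{equation}\label{eq:lim1}
\sum_c\E\Big[s_c(A)\exp\big((h_c(A,H)-\gamma_c(A))/\kappa\big)\Big]=1 .
\end{equation}
Apply \eqref{eq:nelson} to the function $v\mapsto\E[\psi_c(\widetilde A,v)\mid A=z]$, and then use Jensen's inequality. This gives
\[
\gamma_c(z)\le\log\E\big[e^{\psi_c(\tU)}\mid A=z\big]\le\log\E\,e_c(z,H).
\]
Jensen's inequality for the probability measure with weights $s_c(A)$ now yields
\begin{equation}\label{eq:lim2}
\sum_c\E[s_c(A)\gamma_c(A)]\le\log\sum_c\E[s_c(A)e_c(U)]=\lim\log\E_te^{F}.
\end{equation}

\emph{Step 4: returning to finite $n$.} Approximate each $\gamma_c$ in $L^1$ by a step function $\gamma_c'\in[-K,K]$, defined on a finite grid in finitely many members of $A$. All integrands are bounded and Lipschitz in $\gamma_c$. We can therefore make the left sides of \eqref{eq:lim1} and \eqref{eq:lim2} change by less than $\varepsilon$.

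Set $G(x,c)=\gamma_c'(A(x))$. It belongs to $\cG_m$ for an $m$ independent of $n$. The grid boundaries have limiting probability zero. So the left sides of \eqref{eq:key} converge to those of \eqref{eq:lim1} and \eqref{eq:lim2}, with $\gamma'$ in place of $\gamma$. Thus \eqref{eq:key} holds for most $n$.

\emph{Step 5: uniformity.} Let $m_n(F)$ be the least $m$ that works for $F$ at length $n$, or $\infty$ if none does. Put $m_n=\sup_Fm_n(F)$, and choose $F_n$ with $m_n(F_n)\ge\min\{m_n,n\}$. Steps 1--4 give an $m$ with $m_n(F_n)\le m$ for most $n$. Hence $m_n\le m$ for most $n$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Fix $\varepsilon>0$, and take $m$ and functions $G_\theta$ from Proposition~\ref{prop:key}. If $t=0$, take instead the constants $G_\theta=\log\E_0e^{F_\theta}$, which satisfy \eqref{eq:key}. Define
\[
X=\E_{\theta\sim\pi}\exp\Big(\frac N\kappa\,\hE_t(F_\theta-G_\theta)\Big).
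\]
The examples are independent, so $\E X\le e^{N\varepsilon}$. Markov's inequality then gives $\E(\log X-N\varepsilon)_+\le1$. By the variational formula for relative entropy, every $\rho$ satisfies
\[
\E_{\theta\sim\rho}\hE_t(F_\theta-G_\theta)\le\frac\kappa N\big(\KL(\rho\|\pi)+\log X\big).
\]

Each $G\in\cG_m$ is a combination of at most $2^m|\mathcal Y|$ indicators, with coefficients bounded by $K$. Each indicator specifies $y$ and the outcomes of $m$ tests. The tests have VC dimension $O_m(n^{d-1}+\log n)$, and by Sauer's lemma so do these events. By (F5),
\[
D_n=\sup_{G\in\cG_m}|\hE_tG-\E_tG|\qquad\text{satisfies}\qquad\E D_n\to0 .
\]
By \eqref{eq:key}, $\hE_tG_\theta\le\log\E_te^{F_\theta}+\varepsilon+D_n$.

Let $r_n\in[0,2K]$ be the least nonnegative number for which \eqref{eq:law} holds for all $\rho$. The bounds above show that $\E r_n\le2\varepsilon+1/N+\E D_n$ for most $n$. Since $\varepsilon$ and $\omega$ were arbitrary, $\E r_n\to0$ in the ordinary sense. The argument applies to every sequence of admissible laws, families and priors, so the convergence is uniform. A uniform prior and point masses $\rho$ give \eqref{eq:occam}.
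\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Let $D=\binom nd$, and define
\[
\varphi(x)=D^{-1/2}\Big(\prod_{j\in T}\chi_1(x_j)\Big)_{|T|=d},\qquad h_\theta(\tx)=\langle\theta,\varphi(\tx)\rangle .
\]
Let $\Theta$ consist of $\lfloor e^{\beta N}/2\rfloor$ independent standard Gaussian vectors in $\mathbb R^D$. Put $v=\sum_iy^{(i)}\varphi(x^{(i)})$, and let $\hat\theta$ maximize $\langle\theta,v\rangle$ over $\Theta$.

We need two estimates. First, if $\tx$ is a masked copy of $x$, then
\[
\langle\varphi(x),\varphi(\tx)\rangle=\|\varphi(\tx)\|^2\to\kappa\quad\text{in }L^2,
\]
since this is a bounded $U$-statistic with mean $\kappa$. Second, suppose $\tx$ is independent of example $i$, and put $c_i=y^{(i)}\langle\varphi(x^{(i)}),\varphi(\tx)\rangle$. Orthonormality gives $\E c_i^2\le1/D$, and Bessel's inequality gives $\E(\E[c_i\mid\tx])^2\le1/D^2$. The $c_i$ are independent given $\tx$. A sum of at most $N$ of them thus has second moment at most $N/D+N^2/D^2\to0$.

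It follows that $y\langle v,\varphi(\tx)\rangle$ tends in $L^2$ to $\kappa$ on a random masked training example, and to $0$ on a fresh one. Averaging over the training examples at $t=0$ gives $\|v\|^2/N\to1$ in probability.

Condition on the data. The component of $\hat\theta$ orthogonal to $v$ is standard Gaussian. Its component along $v$ is the maximum of $|\Theta|$ standard normals, which is $(1+o_P(1))\sqrt{2\beta N}$. Replace that component by a fresh standard normal to obtain $\theta'$. Then
\[
\hat\theta=\theta'+\big(\sqrt{2\beta}+o_P(1)\big)v ,
\]
and $\theta'$ is a standard Gaussian vector independent of the data. Therefore $y\,h_{\hat\theta}(\tx)$ equals $y\langle\theta',\varphi(\tx)\rangle+o_P(1)$ on a fresh example. On a training example it has the additional shift $\sqrt{2\beta}\,\kappa$.

Now draw two masked examples independently, both from the training set or both fresh. Their feature vectors have squared norms tending to $\kappa$ and inner product tending to $0$ in probability. The two values of $y\langle\theta',\varphi(\tx)\rangle$ thus converge to independent $\cN(0,\kappa)$ variables. So the training or test average of any bounded continuous function of $y\,h_{\hat\theta}$ has the claimed limiting mean and vanishing variance.
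\end{proof}

\section{Proof of Corollary~\ref{cor:gap}}\label{app:cor}

\begin{proof}
(i) Apply \eqref{eq:occam} to $F_\theta=\lambda\ell_\theta$, and separately to $-\lambda\ell_\theta$. By Hoeffding's lemma, the gap is at most $\lambda/8+\kappa\beta/\lambda+o_P(1)$. Take $\lambda=\sqrt{8\kappa\beta}$.

(ii) Expanding the square gives $R_\theta=-2\hE_t[yf_\theta\one_{\rm Noise}]$. In the Noise Regime, the population law of $y$ given $\tx$ is uniform. So $F_\theta=\pm\lambda yf_\theta\one_{\rm Noise}$ has $\log\E_te^{F_\theta}\le\lambda^2/2$. Apply \eqref{eq:occam} with $\lambda=\sqrt{2\kappa\beta}$.

(iii) Let $p^*$ be the true conditional law, whose nonzero values are $1/2$ and $1$. Put $F_\theta=\log\big(p_\theta(y\mid\tx)/p^*(y\mid\tx)\big)$ on its support, and $F_\theta=0$ elsewhere. This function is bounded and $\E_te^{F_\theta}\le1$. Apply \eqref{eq:occam}.
\end{proof}

\section{Proof of Theorem~\ref{thm:schedule} and Corollary~\ref{cor:transition}}\label{app:schedule}

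We first relate the vote to the test loss. Pointwise, $|\round f-f^*|\le4(f-f^*)^2$. The average of $f^*$ over rates and masks is $\Sig(\nu)\,y$. A wrong or tied vote therefore forces the average of $|\round f-f^*|$ to be at least $\Sig(\nu)$. Since $L(f)-L(f^*)$ is the mean of $(f-f^*)^2$, Markov's inequality gives
\begin{equation}\label{eq:vote}
\err(f)\le4\,\frac{L(f)-L(f^*)}{\Sig(\nu)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
(i) Fix $t$, and put $u=f_\theta-f^*$. Let $\Delta_t=\E_tu^2$ be the excess test loss at this rate, and let $\widehat\Delta_t$ be the excess training loss. Take
\[
F_\theta=-\tfrac14\big[(f_\theta-y)^2-(f^*-y)^2\big]=-\tfrac14u^2+\tfrac12u(y-f^*).
\]
Given $\tx$, the variable $y-f^*$ is either zero or a uniform sign. Since $u^2\le4$,
\[
\E[e^{F_\theta}\mid\tx]\le e^{-u^2/8}\le1-\tfrac3{32}u^2 .
\]
Thus \eqref{eq:occam} gives $\Delta_t-\frac83\widehat\Delta_t\le\frac{32}3(\kappa\beta+r_n)$. The left side is also at most $4+\frac83<\frac{32}3$. Using $\min\{1,z\}\le(1-e^{-z})/(1-e^{-1})$, we obtain
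\[
\Delta_t-\tfrac83\widehat\Delta_t\le17\big(1-e^{-\kappa\beta}\big)+\tfrac{32}3r_n .
\]
Integrate over $t\sim\nu$. The integrated remainder is $o_P(1)$ by dominated convergence. If $\hL(f_\theta)\le\hL(f^*)$, it follows that $L(f_\theta)-L(f^*)\le17\Mem(\nu)+o_P(1)$. Now apply \eqref{eq:vote}.

(ii) Use the class of Appendix~\ref{app:sharp}, with predictors $f_\theta=\tanh(\sqrt{2\beta}\,h_\theta)$, and add all $k$-parity rules. Since $N\gg\log n$, the load is still $\beta$ for large $n$.

Put $s=2\kappa\beta$. By Theorem~\ref{thm:sharp}, the training loss of $f_{\hat\theta}$ at rate $t$ tends to $\E(1-\tanh V)^2$, where $V\sim\cN(s,s)$. The density of $V$ relative to $V_0\sim\cN(0,s)$ is $e^{v-s/2}$. By the symmetry of $V_0$,
\[
\E(1-\tanh V)^2=e^{-s/2}\,\E\frac{e^{-V_0}}{\cosh^2V_0}=e^{-s/2}\,\E\frac1{\cosh V_0}\le e^{-\kappa\beta}.
\]
Hence $\hL(f_{\hat\theta})\le1-\Mem(\nu)+o_P(1)$. With probability tending to one, $f^*$ is therefore not a minimizer.

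It remains to show that every other member has test loss at least $1-o_P(1)$. Each wrong parity rule is uncorrelated with $y$. The map $\theta\mapsto\E_{t\sim\nu}\E_t[yf_\theta]$ is odd and $\sqrt{2\beta/D}$-Lipschitz. By Gaussian concentration and a union bound, its maximum over the random vectors is $O(\beta\sqrt{N/D})=o(1)$ with probability tending to one. Finally, $L(f)\ge1-2\,\E_{t\sim\nu}\E_t[yf]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transition}]
For (i), $\Mem(\nu)\le\beta\,\E_\nu q^d\le(\varepsilon/68)\Sig(\nu)$. For (ii), concavity and $1-e^{-3/2}>3/4$ give $1-e^{-2z}>z$ on $(0,3/4]$. So $1-e^{-\beta q^d}\ge1-e^{-2q^k}>q^k$. For (iii), $\Mem(\nu)\to1$ as $\beta\to\infty$, while $\Sig(\nu)<1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

\begin{proof}
(i) Let $\ell_\theta=(f_\theta-y)^2/4\in[0,1]$. Choose $c\in(0,1/2)$ with binary entropy $\alpha/2$ bits, and set
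\[
a=\lfloor cn\rfloor,\qquad D=\sum_{j\le a}\binom nj\le\sqrt N,\qquad\delta=q^{a/2},\qquad\lambda=\log\frac1\delta\ge\frac{ta}2 .
\]
Associate with $\theta$ the coefficients of degree at most $a$ of the two functions $\bar\ell_\theta(\cdot,\pm1)$. These vectors lie in a ball of radius $\sqrt2$ in $\mathbb R^{2D}$. Choose a maximal subset $\Theta_0\subseteq\Theta$ whose vectors are $\delta$-separated. A volume bound gives $|\Theta_0|\le(4/\delta)^{2D}$, so $\log|\Theta_0|=o(N)$. By Hoeffding's inequality, the train--test gap is $o_P(1)$ uniformly on $\Theta_0$.

For each $\theta$, take its nearest $\theta_0\in\Theta_0$, and put $w_\theta=|\bar\ell_\theta-\bar\ell_{\theta_0}|\in[0,1]$. Apply \eqref{eq:tail} to the difference for each label value. This gives $\E w_\theta^2\le3\delta^2$, and so $\E w_\theta\le2\delta\le1/\lambda$. By convexity,
\[
\E e^{\lambda w_\theta}\le1+e^\lambda\,\E w_\theta\le3 .
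\]
By Markov's inequality and a union bound, with probability at least $1-e^{-N}$ every $w_\theta$ has empirical mean at most $(\beta+\log3+1)/\lambda$. Therefore
\[
\max_\theta|\hE_t\ell_\theta-\E_t\ell_\theta|\le\frac{\beta+4}\lambda+o_P(1)\le\frac{10\beta}{ta}+o_P(1).
\]
If $\hL(f_\theta)\le\hL(f^*)=L(f^*)$, then $L(f_\theta)-L(f^*)\le40\beta/(ta)+o_P(1)$. Now apply \eqref{eq:vote}.

(ii) Let $p=2^{-5tn/4}$. Draw $\lfloor e^{\beta N}\rfloor$ independent tables indexed by $\{\pm1\}^n$. Each entry is independently $+1$ or $-1$ with probability $p$ each, and $0$ otherwise. A table predicts by summing its entries over all completions of $\tx$ and clipping to $[-1,1]$.

Put $M=\min\{N,\lfloor\beta N/(tn)\rfloor\}$. Since $\alpha<1/2$, the training inputs are distinct with probability $1-o(1)$. A table then matches the first $M$ labels with probability $p^M\ge e^{-0.87\beta N}$. So some table matches them with probability $1-o(1)$. Take the first such table. Its remaining entries are still independent, with their original law.

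Let $\eta=\min\{t/8,(1/2-\alpha)/2\}$, and consider a masked training or test example. With probability $1-o(1)$, at most $(t+\eta)n$ of its tokens are masked. In that case, the expected number of nonzero unconstrained entries among its completions is at most $2p\,2^{9tn/8}=o(1)$. The expected number of other training inputs among its completions is at most $N2^{-(1-t-\eta)n}=o(1)$.

With probability $1-o(1)$, the predictor thus returns the label on a stored example and $0$ on any other. Its test loss is $1+o_P(1)$, and its training loss is $1-M/N+o_P(1)$. Finally, $M/N\ge\min\{1,2q^k\}-o(1)$, which exceeds $q^k$ by a positive constant. The training loss is therefore below $\hL(f^*)=1-q^k$ with probability $1-o(1)$.
\end{proof}

\end{document}
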